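# LABEL REDUNDANCY AND ADAPTIVE STRUCTURAL REPLACEMENT CERTIFICATION

Claude

*Autonomous unpublished manuscript*

## Near-Optimal Lower Endpoints without Frozen Codebooks

## ABSTRACT

To certify that a mixture outperforms every product distribution, one needs a lower confidence bound on the normalized Hamming Wasserstein distance from the reference to the product family. The local compression theorem of Anonymous (2026) gives a bound with approximation loss $2e+\tau$ for a cover and codebooks fixed before scoring. We strengthen it in two ways. First, each log codebook size in $\tau$ is replaced by the mutual information between that label and the preceding labels. The new remainder never exceeds $\tau$ and vanishes for independent labels, even when groups overlap. Second, a single finite-sample endpoint attains the improved loss for the best cover, codebooks, and product decomposition of the reference, without being given any of them. It needs no fitting data and works with one sampled state per observation. For $M$ hidden independent modules, each a mixture of $C$ products over $K$ categories, its total loss is $O(\sqrt{(CK\log n+\log M)/n})$. No valid endpoint can lower either structural coefficient, even with exponentially many rows. The sampling rate is optimal up to logarithmic factors, and a logarithmic dependence on dimension is necessary.

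**Keywords:** structural replacement certification; local compression; total correlation; oracle inequality; minimax lower bound

## 1 INTRODUCTION

A factorized encoder returns a product posterior $Q_O$ for each observation, but the aggregate $R=\mathbb E Q_O$ can be dependent. Let $\Delta(R)$ be its distance to the product family. Anonymous (2026), abbreviated SRC below, certifies a candidate $P$ by finding endpoints with $W(R,P)\le U<L\le\Delta(R)$. Its Theorem 1 compresses the posterior on groups of $b_j$ coordinates to $C_j$ centers and obtains a population bound $\ell$ with

$$0\le\Delta(R)-\ell\le 2e+\tau,\qquad \tau=\sum_j\alpha_j\sqrt{\frac{\log C_j}{2b_j}}. \tag{1}$$

Here $e$ is the compression distortion and $\alpha_j$ is the share of the coordinates carried by group $j$.

Neither term in (1) shrinks with more data. Narrow groups pay a large $\tau$ even when they are independent. The distortion $e$ counts posterior noise that has no effect on $R$. In addition, a good cover and codebooks must be supplied in advance, and SRC gives no guarantee for learning them. We prove the following results.

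**A redundancy remainder.** The loss in (1) improves to $2e+\tau_{\rm red}$, where $\log C_j$ is replaced by $I(Z_j;Z_1,\dots,Z_{j-1})$. The distortion may be measured against any product decomposition of $R$. There are references for which $\ell=0$ for every cover and codebook, while the new bound equals $\Delta(R)\ge1/24$.

**Adaptation to all covers and codebooks.** One endpoint is valid for every reference and attains the best available value of $2e+\tau_{\rm red}$. The sampling cost for group $j$ is of order $\sqrt{(C_jK\log n+\log(G/b_j))/n}$.

**Optimality.** The coefficients $2$ and $1$ cannot be reduced by any valid procedure. The factor $\sqrt{CK/n}$ is necessary up to logarithms, and order $\log G$ rows are necessary even when $e=\tau_{\rm red}=0$.

## 2 Related Work

### 2.1 Local Compression and Access Model

SRC is the closest work. We take from it the replacement criterion, exact fractional covers, the projection inequality (A4), the mixture estimate (A5), and the upper endpoint. Its lower endpoint reads full posterior probabilities and requires frozen witnesses. Ours selects witnesses on the scoring rows, and its guarantee depends on the posterior law only through $R$.

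### 2.2 Distances to Independence and Local Relaxations

Çelik et al. (2021) describe Wasserstein distances to discrete independence models algebraically, and Rayn et al. (2026) study nearest products under quadratic cost. Khoo and Tang (2025) bound high-dimensional transport from below by relaxations on prescribed clusters, with both measures fixed. Our target is a minimum over a family, and the clusters are unknown.

The transport–entropy inequality and sequential coupling are due to Marton (1986). Her inequality bounds the distance to a product by total correlation; see Austin (2020, Section 7). Theorem 1 recovers that bound for singleton groups and extends it to overlapping groups that are themselves far from products.

### 2.3 One-Sided Inference and Minimax Tools

Donoho (1988) developed lower confidence bounds for functionals that admit no two-sided inference. Our endpoint uses pairwise witnesses in the manner of Yatracos (1985) and complexity penalties in the manner of Barron and Cover (1991). Using concentration of a nearby clean law is familiar from robust statistics (Zhu et al., 2022). Here it divides the selection cost by the group width.

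The impossibility proofs use random supports, a standard device in distribution testing under this metric (Goldreich and Ron, 2023; see also SRC, Appendix D). They also use the moment-matching method of Lepski et al. (1999) and Cai and Low (2011).

## 3 Problem Definition and Comparison Objective

### 3.1 Reference, Metric, and Scoring Rows

Let $\mathcal X=\prod_{g=1}^G[K_g]$ and $K=\max_gK_g\ge2$. For nonempty $B\subseteq[G]$, let $d_B$ be the Hamming distance on $B$ divided by $|B|$, let $W_B$ be its first-order Wasserstein distance, and let $\mathcal F_B$ be the product family on $B$. Put

$$\Delta_B(F)=\min_{V\in\mathcal F_B}W_B(F,V),\qquad \kappa_B(F,F')=\frac1{|B|}\sum_{g\in B}\mathrm{TV}(F_g,F'_g).$$

Then $\kappa_B\le W_B$, with equality for two products. We omit the subscript when $B=[G]$, write $F^B$ for a marginal, and write $Ff=\mathbb E_Ff$. Logarithms are natural unless marked.

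The data are independent copies $Q_{O_1},\dots,Q_{O_n}$ of a random product distribution $Q_O$. Set $R=\mathbb EQ_O$ and $\widehat R_n=n^{-1}\sum_iQ_{O_i}$. Point masses are products, so ordinary samples from $R$ are a special case.

### 3.2 Local Descriptions

A *description* of $R$ consists of:

1. an ordered list of nonempty groups $B_1,\dots,B_M$ with weights $w_j\ge0$ such that $\sum_{j:g\in B_j}w_j=1$ for every $g$;
2. centers $U_{jz}\in\mathcal F_{B_j}$ for $z\in[C_j]$;
3. a random product distribution $\widetilde Q$ and labels $Z_j\in[C_j]$, with an arbitrary joint law.

Write $b_j=|B_j|$ and $\alpha_j=w_jb_j/G$, so that $\sum_j\alpha_j=1$. The local mixtures and the distortion are

$$S_j=\mathbb E\,U_{jZ_j},\qquad e=W(R,\mathbb E\widetilde Q)+\sum_j\alpha_j\,\mathbb E\,\kappa_{B_j}(\widetilde Q^{B_j},U_{jZ_j}). \tag{2}$$

A description is *native* if $\widetilde Q=Q_O$ and the labels are functions of $Q_O$. This is the setting of SRC, and (2) is then its distortion. The bound in (1) is

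$$\ell=\Big[\sum_j\alpha_jD_j-e-\tau\Big]_+,\qquad D_j=\min_{V\in\mathcal F_{B_j}}\mathbb E\,\kappa_{B_j}(U_{jZ_j},V).$$

## 4 Local Lower Bounds with a Redundancy Remainder

### 4.1 Approximation Guarantee

Define

$$\ell^\star=\Big[\sum_j\alpha_j\Delta_{B_j}(S_j)-e\Big]_+,\qquad \tau_{\rm red}=\sum_j\alpha_j\sqrt{\frac{I(Z_j;Z_{<j})}{2b_j}}. \tag{3}$$

Like $\ell$, the bound $\ell^\star$ uses only the cover, the centers, the label frequencies, and $e$. The mutual informations enter the guarantee and never have to be estimated.

**Theorem 1. Approximation loss governed by label redundancy.** For every description, $\ell^\star\ge\ell$, $\tau_{\rm red}\le\tau$, and

$$\boxed{0\le\Delta(R)-\ell^\star\le2e+\tau_{\rm red}.} \tag{4}$$

The proof is in Appendix B.1. The two-center refinement in SRC (Corollary 1) also proceeds by bounding $\Delta_{B_j}(S_j)$ from below, so $\ell^\star$ dominates it as well.

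For a partition, concavity of the square root and the chain rule give

$$\tau_{\rm red}\le\sqrt{\frac{\sum_jH(Z_j)-H(Z_1,\dots,Z_M)}{2G}}. \tag{5}$$

Thus only information repeated across labels is charged. In the high-dimensional experiments of SRC (Appendices J.5 and J.8), $R$ is a product of two-component mixtures. Each of these references has a description with $e=\tau_{\rm red}=0$.

### 4.2 Separation from the Entropy Remainder

The gain cannot be recovered by tuning the codebooks in (1).

**Proposition 1. Dependence missed by every codebook.** Let $R$ be a product of six-bit modules, each uniform on the strings of even parity. Every description with $\mathbb E\widetilde Q=R$ has $\ell=0$. Using the modules as groups and their states as labels gives $\ell^\star=\Delta(R)\ge1/24$.

The proof is in Appendix B.2.

## 5 Adaptive Scoring and Structural Replacement Certification

### 5.1 The Lower Endpoint

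Fix $\delta\in(0,1)$ and set

$$r=\sqrt{\frac{\log(5/\delta)}{2n}},\qquad s(b,C)=\sqrt{\frac{CK\log(2n+2)+\log(3G/b)}{2n}}.$$

Let $\mathcal M_{B,C}$ be the finite set of mixtures of $C$ products on $B$ whose weights and coordinate probabilities are multiples of $1/n$. For each $S\in\mathcal M_{B,C}$ and $V\in\mathcal M_{B,1}$, fix, independently of the data, a function $f_{S,V}$ that is 1-Lipschitz for $d_B$ and satisfies

$$Sf_{S,V}-Vf_{S,V}=W_B(S,V).$$

Kantorovich–Rubinstein duality provides one. Define

$$\lambda_B(S)=\min_{V\in\mathcal M_{B,1}}\big(\widehat R_n^Bf_{S,V}-Vf_{S,V}\big),\qquad \widehat\Delta_B=\max_{C\ge1}\ \max_{S\in\mathcal M_{B,C}}\big\{\lambda_B(S)-2s(|B|,C)\big\}.$$

Only finitely many $C$ matter, since $|\lambda_B|\le1$ and $s\to\infty$ with $C$. The endpoint is

$$L=\Big[\max_w\sum_B\frac{w_B|B|}{G}\,\widehat\Delta_B-2r\Big]_+, \tag{6}$$

where $w$ ranges over nonnegative weights on the nonempty subsets of $[G]$ with $\sum_{B\ni g}w_B=1$ for all $g$.

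### 5.2 Oracle Guarantee

For a description, write $\bar s=\sum_j\alpha_js(b_j,C_j)$. Optimizing over all descriptions of $R$, put

$$\ell_n=\sup\{\ell^\star-6\bar s\},\qquad \mathcal E_n(R)=\inf\{2e+\tau_{\rm red}+6\bar s\}.$$

**Theorem 2. Adaptation to every description.** For every law of $Q_O$, with probability at least $1-3\delta/5$, we have $\ell_n-3r\le L\le\Delta(R)$. In particular, on this event,

$$\boxed{0\le\Delta(R)-L\le\mathcal E_n(R)+3r.} \tag{7}$$

The proof is in Appendices C.1–C.3. It compares each witness with its value under a nearest product law. That law concentrates at scale $|B|^{-1/2}$, which offsets the growth of the number of witnesses with $|B|$. No concentration is assumed for $R$.

**Corollary 1. Unknown modules and hidden Markov dependence.** On the event of Theorem 2, the following bounds hold.

(a) Suppose $R$ is within distance $\varepsilon$ of a product of $M$ modules, each a mixture of at most $C$ products. The modules may have any sizes and positions. Then

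$$\Delta(R)-L\le2\varepsilon+6\sqrt{\frac{CK\log(2n+2)+\log(3M)}{2n}}+3r.$$

(b) Suppose the coordinates of $R$, in some order, are emitted by a possibly inhomogeneous hidden Markov chain with $m$ states. Then, for every $b\in[G]$,

$$\Delta(R)-L\le\sqrt{\frac{\log m}{2b}}+6s(1,K^b)+3r.$$

### 5.3 Replacement Criterion

Fix a candidate $P=\sum_{h=1}^{C_P}\pi_hP_h$ with product components. Let $\mathcal T$ be the least value of $\mathbb E\kappa(Q_O,P_H)$ over couplings of $O$ with $H\sim\pi$. Let $\widehat{\mathcal T}$ be its value under the empirical law of the rows. Following SRC, take $U=\widehat{\mathcal T}+r$.

**Corollary 2. Joint validity and detection.** With probability at least $1-\delta$, we have $L\le\Delta(R)$, $W(R,P)\le U$, and

$$L-U\ \ge\ \ell_n-\mathcal T-\tfrac12\sqrt{C_P/n}-5r\ \ge\ \Delta(R)-\mathcal T-\mathcal E_n(R)-\tfrac12\sqrt{C_P/n}-5r.$$

Both corollaries are proved in Appendix C.4. The detection guarantee in SRC uses a frozen codebook and at most two candidate components. Corollary 2 uses the best description and allows any $C_P$.

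## 6 Limits for All Valid Lower Endpoints

Call a possibly randomized function $L'$ of the $n$ rows *valid* if $\Pr\{L'\le\Delta(R)\}\ge0.9$ for every law of $Q_O$ on the given space. Say that it *loses $t$* at a law if $\Pr\{\Delta(R)-L'\ge t\}\ge3/4$.

**Theorem 3. Optimality of the oracle guarantee.**

(a) *Structural coefficients.* For every $\gamma\in(0,1)$ there is $c>0$ such that the following holds for binary coordinates, all sufficiently large $G$, and $n\le\exp(cG)$. Every valid endpoint

- loses $(2-\gamma)e$ at a law having a native two-center description with $\tau_{\rm red}=0$ and $e\ge c$;
- loses $(1-\gamma)\tau_{\rm red}$ at a law having a native two-center description with $e=0$ and $\tau_{\rm red}\ge c$.

(b) *Codebook and alphabet sizes.* There are universal $c>0$ and $G_0$ with the following property. Let $G\ge G_0$, let $C$ and $K_g\equiv K$ be even, and put $\Lambda=\log(GCK)$. Every valid endpoint loses

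$$c\min\Big\{\frac1\Lambda,\sqrt{\frac{CK}{n\Lambda}}\Big\}-\sqrt{\frac{\log C}{2G}}$$

at a law with point-mass rows whose reference is a mixture of $C$ products.

(c) *Unknown groups.* For binary coordinates, sufficiently large $G$, and $n\le\frac1{10}\log_2G$, every valid endpoint loses $1/30$ at a law having a native description with $C_j\le2$ and $e=\tau_{\rm red}=0$.

The proof is in Appendix D. At $n=\lfloor\exp(cG)\rfloor$, the sampling terms for the descriptions in (a) tend to zero, so neither structural coefficient in (7) can be lowered. The references in (b) have one-group descriptions with $e=\tau_{\rm red}=0$. By Corollary 1(a), $O(\log G)$ rows suffice for any fixed accuracy in the setting of (c).

## 7 Implementation and Scope

Evaluating (6) by enumeration takes exponential time. Any number below $L$ is valid on the same event, which gives two cheaper options.

**Proposition 2. In-sample codebooks and polynomial-time restriction.**

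(a) For every dataset and every description of $\widehat R_n$, with bounds $\widehat\ell\le\widehat\ell^\star$,

$$L\ge\widehat\ell^\star-4\bar s-2r\ge\widehat\ell-4\bar s-2r.$$

(b) Restrict (6) to $|B|\le b_0$ and $C\le C_0$. For fixed $b_0,C_0,K$, the resulting endpoint $L_0$ is computable in time polynomial in $n$, $G$, and the number of bits of precision. With probability at least $1-3\delta/5$,

$$0\le\Delta(R)-L_0\le\inf\{2e+\tau_{\rm red}\}+\sqrt{\frac{\log C_0}{b_0}}+6s(1,C_0)+3r.$$

The infimum is over descriptions with all $C_j\le C_0$ and groups of any size.

The proof is in Appendix C.5. By (a), the inexpensive formula of SRC remains valid, after the stated correction, when its groups and codebooks are fitted on the scoring rows by any method.

## 8 Discussion

The rows must be independent and identically distributed, and the candidate must be fixed before scoring. The polynomial in Proposition 2(b) has a large degree, and the constant $6$ is not optimized. A logarithmic gap remains between (7) and Theorem 3(b). We do not reduce the slack $\mathcal T-W(R,P)$ of the upper endpoint, and we make no empirical claim about trained models.

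## 9 Conclusion

The structural cost of local compression is controlled by the redundancy among labels. A single endpoint attains the resulting loss for the best description of the reference, with optimal structural coefficients and a sampling cost that is optimal up to logarithms.

## A Probability Tools

Let $V\in\mathcal F_B$, let $b=|B|$, and let $f$ be 1-Lipschitz for $d_B$. McDiarmid (1989) gives

$$\log V\exp\{t(f-Vf)\}\le t^2/(8b)\qquad(t\in\mathbb R). \tag{A1}$$

Likewise, if a function $\Phi$ of the $n$ independent rows changes by at most $1/n$ when one row is replaced, then

$$\Pr\{\Phi>\mathbb E\Phi+r\}\le\exp(-2nr^2)=\delta/5. \tag{A2}$$

Marton's inequality states that $W_B(F,V)\le\sqrt{\mathrm{KL}(F\|V)/(2b)}$. By Jensen's inequality, if $Y\sim V$ and $T$ is a finite-valued random variable, then

$$\mathbb E\,W_B(\mathcal L(Y\mid T),V)\le\sqrt{I(Y;T)/(2b)}. \tag{A3}$$

An exact cover satisfies $\sum_j\alpha_jd_{B_j}=d$. Projecting an optimal coupling therefore gives

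$$\sum_j\alpha_jW_{B_j}(F^{B_j},F'^{B_j})\le W(F,F'),\qquad \sum_j\alpha_j\Delta_{B_j}(F^{B_j})\le\Delta(F). \tag{A4}$$

Finally, let $S=\mathbb EU_Z$ be a mixture of $C$ products on $B$, and let $D=\min_{V\in\mathcal F_B}\mathbb E\kappa_B(U_Z,V)$. Lemma 1 of SRC states that

$$D-\sqrt{\log C/(2b)}\le\Delta_B(S)\le D. \tag{A5}$$

The right side follows by coupling componentwise. For the left side, couple $X\sim S$ optimally to $Y\sim V$ and attach the label $Z$ to $X$. Then

$$\kappa_B(U_z,V)\le\mathbb E[d_B(X,Y)\mid Z=z]+W_B(\mathcal L(Y\mid Z=z),V).$$

Average over $z$ and apply (A3) with $I(Y;Z)\le\log C$.

## B Proofs for the Population Bound

### B.1 Proof of Theorem 1

Inequality (A5) gives $\ell^\star\ge\ell$, and $I(Z_j;Z_{<j})\le\log C_j$ gives $\tau_{\rm red}\le\tau$.

**Step 1: validity.** Apply the triangle inequality through $(\mathbb E\widetilde Q)^{B_j}$, followed by (A4) and joint convexity of $W_{B_j}$. This yields

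$$\sum_j\alpha_jW_{B_j}(R^{B_j},S_j)\le e. \tag{B1}$$

Since $\Delta_B$ is 1-Lipschitz for $W_B$, the second part of (A4) gives $\ell^\star\le\Delta(R)$.

**Step 2: local couplings.** Choose $V_j\in\mathcal F_{B_j}$ nearest to $S_j$. Given $(\widetilde Q,Z_1,\dots,Z_M)$, draw independent vectors $X^j\sim U_{jZ_j}$. Overlapping groups receive separate copies of their shared coordinates. Unconditionally, $X^j\sim S_j$.

Using fresh randomness for each $j$, pass $X^j$ through the kernel of an optimal coupling of $S_j$ and $V_j$, and call the output $Y^j$. Then

$$Y^j\sim V_j,\qquad \mathbb Ed_{B_j}(X^j,Y^j)=\Delta_{B_j}(S_j),\qquad I(Y^j;Y^{<j})\le I(Z_j;Z_{<j}).$$

The last inequality is data processing, because each $Y^j$ is generated from $Z_j$ with independent noise.

**Step 3: removing dependence between groups.** For each value $y$ of $Y^{<j}$, fix an optimal coupling of $\mathcal L(Y^j\mid Y^{<j}=y)$ and $V_j$. Apply its kernel to $Y^j$, again with fresh randomness, to obtain $\overline Y^j$. By (A3),

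$$\mathbb Ed_{B_j}(Y^j,\overline Y^j)\le\sqrt{I(Z_j;Z_{<j})/(2b_j)}.$$

The vector $\overline Y^{<j}$ is a function of $Y^{<j}$ and of noise independent of $(Y^1,\dots,Y^M)$. Given $(Y^{<j},\overline Y^{<j})$, the law of $Y^j$ is therefore still $\mathcal L(Y^j\mid Y^{<j})$, and the law of $\overline Y^j$ is $V_j$. Hence the vectors $\overline Y^j$ are independent. Each has a product law, so all the variables $\overline Y^j_g$ are independent.

**Step 4: resolving overlaps.** Independently of everything else, draw independent indices $J_g$ with $\Pr(J_g=j)=w_j$ for $B_j\ni g$. Set $X_g=X_g^{J_g}$ and $Y_g=\overline Y_g^{J_g}$. The law of $Y$ is a product, and

$$\mathbb Ed(X,Y)=\sum_j\alpha_j\mathbb Ed_{B_j}(X^j,\overline Y^j)\le\sum_j\alpha_j\Delta_{B_j}(S_j)+\tau_{\rm red}.$$

Given $(\widetilde Q,Z_1,\dots,Z_M)$, the law of $X$ is the product with marginals $\sum_{j:g\in B_j}w_j(U_{jZ_j})_g$. By convexity of TV, its distance to $\widetilde Q$ is at most $\sum_j\alpha_j\kappa_{B_j}(\widetilde Q^{B_j},U_{jZ_j})$. Averaging and using (2) gives $W(R,\mathcal L(X))\le e$. Therefore

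$$\Delta(R)\le e+\sum_j\alpha_j\Delta_{B_j}(S_j)+\tau_{\rm red}\le\ell^\star+2e+\tau_{\rm red}.\qquad\square$$

### B.2 Proof of Proposition 1

Encode bits as signs, so that the six signs in a module have product $1$. For one module and $u\in\mathbb R^6$, the arithmetic–geometric mean inequality gives

$$\log\mathbb E\exp\langle u,X\rangle=\sum_g\log\cosh u_g+\log\Big(1+\prod_g\tanh u_g\Big)\le\sum_g\Big(\log\cosh u_g+\frac{\tanh^6u_g}6\Big).$$

Each summand on the right is at most $u_g^2/2$. Indeed, it is even and vanishes at zero. At $u_g\ge0$, with $t=\tanh u_g$, its derivative is

$$t+t^5(1-t^2)\le t+t^3/4\le\operatorname{artanh}t=u_g.$$

By independence of the modules, $\log R\exp\langle u,\cdot\rangle\le\|u\|_2^2/2$ for all $u\in\mathbb R^G$.

Take a description with $\mathbb E\widetilde Q=R$, and draw $X\sim\widetilde Q$ given $\widetilde Q$ and the labels. Fix a group and drop its index. Let $F_z=\mathbb E[\widetilde Q^B\mid Z=z]$, let $\upsilon$ be uniform on $B$, and let $\sigma_z$ be the sign vector of $\mathbb E[X_B\mid Z=z]$. The sub-Gaussian maximal inequality gives

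$$\mathbb E\kappa_B(F_Z,\upsilon)=\frac{\mathbb E\langle\sigma_Z,X_B\rangle}{2b}\le\frac{\mathbb E\max_z\langle\sigma_z,X_B\rangle}{2b}\le\sqrt{\frac{\log C}{2b}}.$$

By convexity, $\mathbb E\kappa_B(U_Z,F_Z)\le\mathbb E\kappa_B(U_Z,\widetilde Q^B)$. Use $V=\upsilon$ in $D_j$, apply the triangle inequality, and sum over groups. This gives $\sum_j\alpha_jD_j\le e+\tau$, so $\ell=0$.

The module description, with $\widetilde Q$ the point mass at $X\sim R$, has $e=\tau_{\rm red}=0$. Hence $\ell^\star=\Delta(R)=\Delta_B(R^B)$ for a module $B$. Half the mass of $\upsilon$ lies outside the support of $R^B$, so $W_B(R^B,\upsilon)\ge1/12$. For any product $V$, we have $W_B(V,\upsilon)=\kappa_B(V,R^B)\le W_B(V,R^B)$. The triangle inequality now gives $\Delta_B(R^B)\ge1/24$. $\square$

## C Proofs for the Adaptive Endpoint

### C.1 Counting and Rounding

A probability vector of length $k$ with entries in $n^{-1}\mathbb Z$ has at most $(n+1)^{k-1}$ possible values. With $b=|B|$, it follows that

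$$|\mathcal M_{B,C}|\le(n+1)^{bC(K-1)+C-1}\le(n+1)^{bCK}. \tag{C1}$$

Any probability vector of length $k$ can be rounded to such a vector with TV error at most $k/(2n)$. Thus every mixture $S$ of $C$ products has an approximation $S'\in\mathcal M_{B,C}$ with

$$W_B(S,S')\le\min\Big\{1,\frac{K+C}{2n}\Big\}\le s(b,C). \tag{C2}$$

Here we used $K+C\le CK+1\le2n\,s(b,C)^2$ and $\min\{1,x^2\}\le x$. In particular, $\epsilon_0:=\min\{1,K/(2n)\}$ is at most $s(b,C)$ for all $b$ and $C$.

### C.2 Validity in Theorem 2

Round a product nearest to $R$ to obtain $V\in\mathcal M_{[G],1}$ with $W(R,V)\le\Delta(R)+\epsilon_0$. This $V$ is deterministic, and $V^B\in\mathcal M_{B,1}$ for all $B$. Construct $(O,X,Y)$ so that $X\mid O\sim Q_O$ and $(X,Y)$ is an optimal coupling of $R$ and $V$. Define

$$h_B(O)=\mathbb E[d_B(X,Y)\mid O].$$

Fix $B$, $C$, and $S\in\mathcal M_{B,C}$. Put $f=f_{S,V^B}$ and $\xi(O)=\mathbb E[f(Y_B)\mid O]-V^Bf$. The Lipschitz property gives

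$$Q_O^Bf-V^Bf\le h_B(O)+\xi(O). \tag{C3}$$

By conditional Jensen and (A1), $\log\mathbb E\exp(t\xi)\le t^2/(8b)$. Writing $s=s(b,C)$, Chernoff's bound gives

$$\Pr\Big\{\frac1n\sum_i\xi(O_i)>s+r\Big\}\le\exp\{-2nb(s+r)^2\}\le\frac\delta5\,(2n+2)^{-bCK}\Big(\frac{3G}b\Big)^{-b}.$$

There are at most $(3G/b)^b$ groups of size $b$. By (C1) and $bCK\ge b+C$, the union of these events over all $(B,C,S)$ has probability at most

$$\frac\delta5\sum_{b,C\ge1}2^{-bCK}\le\frac\delta5.$$

Outside this union, (C3) and $s\ge\epsilon_0$ imply, simultaneously for all $B$,

$$\widehat\Delta_B\le\frac1n\sum_ih_B(O_i)+r-\epsilon_0.$$

Every exact cover satisfies $\sum_B(w_B|B|/G)h_B=h_{[G]}$, and $\mathbb Eh_{[G]}=W(R,V)$. By (A2), except with probability $\delta/5$, we have $n^{-1}\sum_ih_{[G]}(O_i)\le\Delta(R)+\epsilon_0+r$. The maximum in (6) is then at most $\Delta(R)+2r$. Thus $\Pr\{L\le\Delta(R)\}\ge1-2\delta/5$.

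### C.3 Accuracy in Theorem 2

For $S\in\mathcal M_{B,C}$, define

$$\Phi_B(S)=\max_{V\in\mathcal M_{B,1}}\big(Sf_{S,V}-\widehat R_n^Bf_{S,V}\big).$$

Since $Sf_{S,V}-Vf_{S,V}\ge\Delta_B(S)$ for every $V$, every dataset satisfies

$$\widehat\Delta_B\ge\Delta_B(S)-\Phi_B(S)-2s(b,C). \tag{C4}$$

**Step 1: the expected deficit.** We claim that

$$\mathbb E\Phi_B(S)\le W_B(R^B,S)+2s(b,C). \tag{C5}$$

Write $S=\sum_zp_zU_z$. By conditional Jensen, replacing each row by the point mass at a draw $X_i\sim Q_{O_i}^B$ cannot decrease $\mathbb E\Phi_B(S)$. The $X_i$ are independent with law $R^B$. Independently across rows, couple $X_i$ optimally to $X_i'\sim S$, and attach a component label $z_i$ to $X'_i$. Replacing $X_i$ by $X'_i$ changes the expected maximum by at most $W_B(R^B,S)$.

For each $f=f_{S,V}$, split

$$Sf-\frac1n\sum_if(X_i')=\Big(Sf-\frac1n\sum_iU_{z_i}f\Big)+\frac1n\sum_i\big(U_{z_i}f-f(X'_i)\big).$$

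The oscillation of $f$ is at most $1$. Hence the first term is at most $\mathrm{TV}(p,\widehat p)$, where $\widehat p$ is the empirical label law, and

$$\mathbb E\,\mathrm{TV}(p,\widehat p)\le\tfrac12\sum_z\sqrt{p_z/n}\le\tfrac12\sqrt{C/n}\le s(b,C).$$

Given the labels, the second term has log moment-generating function at most $t^2/(8nb)$, by (A1). Its expected maximum over $V$ is therefore at most

$$\sqrt{\frac{\log|\mathcal M_{B,1}|}{2nb}}\le\sqrt{\frac{K\log(n+1)}{2n}}\le s(b,C).$$

This proves (C5).

**Step 2: summing over a description.** Fix a description, round each $S_j$ to $S'_j$ as in (C2), and let $\Phi=\sum_j\alpha_j\Phi_{B_j}(S'_j)$. By (C5), (C2), and (B1), $\mathbb E\Phi\le e+3\bar s$. Replacing one row changes $\Phi$ by at most $1/n$. Thus $\Phi\le e+3\bar s+r$ with probability at least $1-\delta/5$.

Use this cover in (6), adding the weights of repeated groups. On the same event, (C4) and (C2) give

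$$L\ge\sum_j\alpha_j\Delta_{B_j}(S_j)-3\bar s-\Phi-2r\ge\sum_j\alpha_j\Delta_{B_j}(S_j)-e-6\bar s-3r.$$

Since also $L\ge0$, we obtain $L\ge\ell^\star-6\bar s-3r$.

**Step 3: optimization.** Choose descriptions whose deterministic values $\ell^\star-6\bar s$ increase to $\ell_n$. The events $\{L\ge\ell^\star-6\bar s-3r\}$ decrease, and each has probability at least $1-\delta/5$. Hence $\Pr\{L\ge\ell_n-3r\}\ge1-\delta/5$. Theorem 1 gives $\ell_n\ge\Delta(R)-\mathcal E_n(R)$. Together with Appendix C.2, this proves Theorem 2. $\square$

### C.4 Proofs of Corollaries 1 and 2

**Corollary 1(a).** Use the modules as groups, their components as centers, independent labels, and $\widetilde Q=\bigotimes_jU_{jZ_j}$. Then $e\le\varepsilon$ and $\tau_{\rm red}=0$. Moreover, $\sum_j\alpha_j\log(G/b_j)=\sum_j\alpha_j\log(1/\alpha_j)\le\log M$. Concavity of the square root gives the stated bound on $\bar s$.

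**Corollary 1(b).** Partition the coordinates into consecutive blocks of length $b$, placing a shorter block first if necessary. Let $\widetilde Q$ be the point mass at $X\sim R$, take $Z_j=X_{B_j}$, and use point-mass centers. Then $e=0$ and $C_j\le K^b$. The first block contributes nothing to $\tau_{\rm red}$. Each later block is independent of the preceding blocks given its first hidden state, so $I(Z_j;Z_{<j})\le\log m$.

**Corollary 2.** Apply (A2) to a fixed optimal potential for $W(R,P)$. Except with probability $\delta/5$,

$$W(R,P)\le W(\widehat R_n,P)+r\le\widehat{\mathcal T}+r.$$

This is the upper-endpoint argument of SRC.

Next, take a coupling of $O$ with $H\sim\pi$ and put $a_h(O)=\Pr(H=h\mid O)$. Assign mass $a_h(O_i)/n$ from row $i$ to component $h$. The column masses $\widehat\pi_h$ have mean $\pi_h$ and variance at most $\pi_h/n$. Correcting them to $\pi$ costs at most $\mathrm{TV}(\widehat\pi,\pi)$, whose mean is at most $\frac12\sqrt{C_P/n}$. Optimizing the coupling gives $\mathbb E\widehat{\mathcal T}\le\mathcal T+\frac12\sqrt{C_P/n}$.

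Replacing one row changes $\widehat{\mathcal T}$ by at most $1/n$. By (A2), $U\le\mathcal T+\frac12\sqrt{C_P/n}+2r$ except with probability $\delta/5$. Intersect these two events with the event of Theorem 2. $\square$

### C.5 Proof of Proposition 2

(a) Round the local mixtures $S_j$ of the empirical description to $S'_j$. By duality and (C2),

$$\Phi_{B_j}(S'_j)\le W_{B_j}(\widehat R_n^{B_j},S_j)+s(b_j,C_j).$$

Insert this in (C4), use $\Delta_{B_j}(S'_j)\ge\Delta_{B_j}(S_j)-s(b_j,C_j)$, and sum with (B1) applied to $\widehat R_n$. Together with $L\ge0$, this gives the claim.

(b) There are polynomially many triples $(B,S,V)$, each potential solves a linear program of bounded size, and the cover solves a linear program of polynomial size. Validity follows from $L_0\le L$.

Given a description with $C_j\le C_0$, split each group larger than $b_0$ into pieces with sizes in $[b_0/2,b_0]$. List the pieces consecutively, and give each the weight, label, and restricted centers of its parent. The distortion is unchanged, as are the mutual informations of the unsplit groups. Each piece contributes at most its share times $\sqrt{\log C_0/b_0}$ to $\tau_{\rm red}$. Appendix C.3 applies to $L_0$ for the split descriptions, and they satisfy $\bar s\le s(1,C_0)$. $\square$

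## D Proof of Theorem 3

In each part we randomize the row law. We show that the required description exists and the loss occurs with joint probability greater than $3/4$. Averaging then gives one fixed law with both properties.

### D.1 Structural Coefficients

Fix a small $a>0$, and set $N=\lfloor\frac12\exp(2a^4G)\rfloor$ and $c=a^4/2$. Then $n^2/N\to0$ uniformly for $n\le\exp(cG)$.

For $\theta\in[-\frac12,\frac12]^G$, write $Q_\theta=\bigotimes_g\mathrm{Bern}(\frac12+\theta_g)$. Draw vectors $\theta^1,\dots,\theta^N$ whose entries are all independent with a common mean-zero law. Given this list, consider $Q_{\sigma\theta^I}$, where $I$ is uniform on $[N]$ and $\sigma$ is an independent fair sign. Let $R$ be its mean.

For every product $V$, we have $\kappa(Q_\theta,V)+\kappa(Q_{-\theta},V)\ge2\|\theta\|_1/G$. Hence (A5) gives

$$\Delta(R)\ge\frac1{NG}\sum_{i,g}|\theta^i_g|-a^2. \tag{D1}$$

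With probability $1-o(1)$, the $n$ sampled indices are distinct. Given this event and averaging over the list, the sampled products are independent copies of $Q_{\sigma\theta}$ with fresh $\theta$. That row law has a uniform reference, for which $\Delta=0$. Validity therefore forces

$$\Pr\{L'\le0\}\ge0.9-o(1). \tag{D2}$$

The same conclusion holds if each row is replaced by the point mass at a draw from it.

**Coefficient of $e$.** Let each entry equal $a$ with probability $1/(1+2a)$ and $-\frac12$ otherwise. Then

$$\mathbb E\theta_g=0,\qquad\mathbb E|\theta_g|=\frac{2a}{1+2a},\qquad\mathbb E|\theta_g-a|=a.$$

Use the rows $Q_{\sigma\theta^I}$, one group, the centers $Q_{\pm a\mathbf 1}$, and the label $\sigma$. The row determines $\sigma$, so this description is native, and $\tau_{\rm red}=0$. By the law of large numbers, $e\to a$ in probability. By (D1) and (D2), the loss is at least $2a/(1+2a)-a^2-o(1)$ with probability at least $0.9-o(1)$. For small $a$, this exceeds $(2-\gamma)e$.

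**Coefficient of $\tau_{\rm red}$.** Let each entry be $\pm a$ with equal probabilities, and use point masses at $X\sim R$ as rows. Take singleton groups with $Z_g=X_g$, so that $e=0$ and $\ell^\star=0$. Conditioning on $(I,\sigma)$ gives $H(X)\ge Gh(\frac12+a)$, where $h$ is binary entropy. By (D1), Theorem 1, and (5),

$$a-a^2\le\Delta(R)\le\tau_{\rm red}\le\sqrt{\frac{\log2-h(\frac12+a)}2}=a+O(a^3).$$

For small $a$, (D2) gives a loss of at least $(1-\gamma)\tau_{\rm red}$. In both constructions the nonzero structural term exceeds $c$. $\square$

### D.2 Codebook and Alphabet Sizes

We use Lemma 1 of Cai and Low (2011), together with Bernstein's approximation bound quoted there. There is a universal $c_0>0$ such that, for every positive even $m$, some probability laws $\nu_0,\nu_1$ on $[-1,1]$ have equal moments through order $m$ and satisfy

$$\mathbb E_{\nu_1}|\theta|-\mathbb E_{\nu_0}|\theta|\ge c_0/m.$$

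Let $m$ be the least even integer that is at least $\log_2(GCK)+5$, and set $a=\min\{1,\sqrt{mCK/(48n)}\}$.

Index components by $(z,\sigma)\in[C/2]\times\{\pm1\}$ and categories by $(k,\zeta)\in[K/2]\times\{\pm1\}$. Let $R$ be the uniform mixture of the products with

$$U_{(z,\sigma),g}(k,\zeta)=\frac{1+a\sigma\zeta\theta_{zgk}}K.$$

Under prior $i\in\{0,1\}$, the $J=GCK/4$ parameters $\theta_{zgk}$ are independent with law $\nu_i$. The rows are point masses at samples from $R$.

**Separation.** The uniform product is a midpoint, for $\kappa$, of each pair of components with opposite $\sigma$. It therefore attains $D$ in (A5), and

$$D=\frac a{2J}\sum_{z,g,k}|\theta_{zgk}|.$$

The prior means $t_0,t_1$ of $D$ satisfy $t_1-t_0\ge4\epsilon$, where $\epsilon=c_0a/(8m)$. Under either prior, $\operatorname{Var}D\le a^2/(16J)$. Chebyshev's inequality gives

$$\Pr\nolimits_i\{|D-t_i|>\epsilon\}\le\frac{4m^2}{c_0^2J}\le0.01$$

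once $G$ exceeds a universal constant.

**Indistinguishability.** Reveal the component of every row, which can only increase the TV distance between the two data laws. Condition on these components and on all observed indices $k$; their law does not depend on $\theta$. The observations then split into independent cells $(z,g,k)$. A cell contains $T\sim\mathrm{Bin}(n,4/(CK))$ signs $\sigma\zeta$, which, given $\theta$, are independent with mean $a\theta_{zgk}$.

Relative to uniform signs, the density of a cell under prior $i$ is

$$\sum_{A\subseteq[T]}a^{|A|}\,\mathbb E_{\nu_i}\theta^{|A|}\prod_{u\in A}x_u.$$

Terms with $|A|\le m$ agree under the two priors. By Cauchy–Schwarz and Parseval, the squared TV distance for the cell is at most $\sum_{l>m}\binom Tla^{2l}$. Since $l!\ge(l/3)^l$, its expectation is at most

$$\sum_{l>m}\frac{(4na^2/(CK))^l}{l!}\le\sum_{l>m}\frac{(m/12)^l}{l!}\le\sum_{l>m}4^{-l}\le4^{-m}.$$

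Summing over cells, the two data laws are within TV distance $J2^{-m}\le1/128$.

Under prior $0$, validity and $\Delta(R)\le D$ give $L'\le t_0+\epsilon$ with probability at least $0.89$. Under prior $1$, this inequality and $D\ge t_1-\epsilon$ therefore hold together with probability at least $0.87$. On that event, (A5) gives

$$\Delta(R)-L'\ge\frac{c_0a}{4m}-\sqrt{\frac{\log C}{2G}}.$$

Since $m$ is of order $\log(GCK)$, part (b) follows. $\square$

### D.3 Unknown Groups

A *cluster* is a set of coordinates that share one fair bit. Different clusters use independent bits. Put $t=\lceil G^{1/3}\rceil$. Under prior $h\in\{1,2\}$, independently draw:

- $\mathrm{Poi}(G/(2h))$ clusters of size $h$;
- $\mathrm{Poi}(G/100)$ further clusters of size $1$;
- $\mathrm{Poi}(G/(100t))$ clusters of size $t$.

Fill the remaining coordinates with constant zeros and permute all coordinates uniformly. The total cluster size has mean $0.52G$ and variance $O(G^{4/3})$, so it exceeds $G$ with probability $o(1)$. In that case use the all-zero reference. Rows are point masses. Taking clusters and constant coordinates as groups gives a native description with $C_j\le2$ and $e=\tau_{\rm red}=0$.

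**Separation.** Under prior $1$, replacing the large clusters by independent fair bits shows that $\Delta(R)\le0.006$ with probability $1-o(1)$. By (A5), a cluster of size $2$ is at distance at least $\frac12-\sqrt{(\log2)/4}>0.083$ from the product family. Under prior $2$, such clusters occupy a fraction $\frac12+o(1)$ of the coordinates. Hence (A4) gives $\Delta(R)\ge0.041$ with probability $1-o(1)$.

**Indistinguishability.** View the data as $G$ columns in $\{0,1\}^n$. Outside the overflow event, they are a uniform arrangement of $N_v$ columns of each nonzero type $v$, padded with zero columns. It suffices to compare the laws of these counts before the overflow rule is applied.

Put $\mu=G2^{-n}$. By Poisson thinning, the counts are independent across $v$. Under prior $h$, each has the law of $hA_h+A'+tA''$, with independent

$$A_h\sim\mathrm{Poi}\Big(\frac\mu{2h}\Big),\qquad A'\sim\mathrm{Poi}\Big(\frac\mu{100}\Big),\qquad A''\sim\mathrm{Poi}\Big(\frac\mu{100t}\Big).$$

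For $A\sim\mathrm{Poi}(\nu)$, the laws of $A$ and $A+1$ have TV distance $\frac12\mathbb E|A/\nu-1|\le1/(2\sqrt\nu)$. An integer shift $x$ can be made from at most $|x|/t$ steps of size $t$ and at most $t$ unit steps. It therefore changes the law of $A'+tA''$ by at most

$$\frac{5|x|}{\sqrt{t\mu}}+\frac{5t}{\sqrt\mu}$$

in TV. Taking $A_1$ and $A_2$ independent gives $\mathbb E|A_1-2A_2|\le\sqrt{3\mu/2}$. Averaging over this shift and summing over $v$, the two laws of the counts differ by at most

$$2^n\Big(\frac7{\sqrt t}+\frac{5t}{\sqrt\mu}\Big)=O\big(2^{3n/2}G^{-1/6}\big)=O(G^{-1/60}).$$

Validity under prior $1$ thus forces $L'\le0.006$ with probability at least $0.9-o(1)$ under prior $2$. The loss is then at least $0.035>1/30$ with probability at least $0.9-o(1)$. $\square$
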